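# Tangent Estimation from Few Selected Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal M$ be a smooth compact $m$-manifold without boundary in $\mathbb R^d$, sampled without noise by a Poisson process of intensity $\lambda$, and let $\varepsilon=\lambda^{-1/m}$. Cheng and Chiu estimate the tangent space at a sample point $p$ with angular error $O(\varepsilon^2)$, using more than $\binom{m+1}{2}$ nearest neighbors. We ask how few points suffice if an estimator may inspect the whole sample but must compute its answer from $p$ and the points that it selects. The answer is governed by the harmonic numbers $H_j=1+\frac12+\dots+\frac1j$. With $jm$ selected points, the error $\varepsilon^{H_j-o(1)}$ is attainable as $\lambda\to\infty$. Conversely, when $d$ is large enough, no such estimator has an exponent above $(1+O(j^{5/2}m^{-1/2}\log 2m))H_j$ on all manifolds. Hence, for fixed $j$ and unrestricted $d$, the best exponent tends to $H_j$ as $m\to\infty$. In this limit, quadratic accuracy takes between $(11/3-o(1))m$ and $4m$ points.

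## 1 Introduction

Many algorithms for reconstructing a manifold, or for clustering data on several manifolds, begin by estimating tangent spaces. Two quantities describe such an estimate. One is its *order*, the power of the sample spacing that bounds the angular error. The other is the number of sample points from which it is computed. This number matters when the ambient dimension is large, because every point used is a long vector.

Known methods pay for a higher order with a higher power of the manifold dimension $m$. Principal component analysis has order one with about $m\log m$ points [11]. Cheng and Chiu [5] reach order two with at least $\binom{m+1}{2}+1$ points, and they point out this increase in cost. Fitting a polynomial of degree $k$ gives order $k$ [1, 4], and it involves $\binom{m+k}{k}-1$ coefficients per normal direction.

We determine how far the number of points can be reduced when they need not be the nearest ones. Every fixed order can be reached with a number of points that is linear in $m$. The returns diminish, however: the first $m$ points give order $1$, the next $m$ add $1/2$, the next $m$ add $1/3$, and so on. Our main result is a lower bound that matches this sequence as $m\to\infty$, provided that the ambient dimension may be large. It permits points anywhere on the manifold, arbitrary coefficients, and arbitrary sharing of points among the tangent directions.

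### 1.1 Notation

Matrices are written in sans-serif font. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or tensor and the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. Let $B$ be the closed unit ball of $\mathbb R^m$. For a polynomial $f$, let $\|f\|_1$ be the sum of the absolute values of its coefficients. Then $\|fg\|_1\le\|f\|_1\|g\|_1$, and $|f|\le\|f\|_1$ on $B$.

All manifolds are $C^\infty$, compact and without boundary. Fix $p\in\mathcal M$, and let $\mathcal T$ be the tangent space at $p$. Unless stated otherwise, the sample $S$ consists of $p$ and a Poisson process on $\mathcal M$ with intensity $\lambda$ per unit volume. We put $\varepsilon=\lambda^{-1/m}$. This is the order of magnitude of the neighborhood radius in [5] when the number of neighbors is fixed.

An event holds *with high probability* if its probability tends to one as $\lambda\to\infty$, all other parameters being fixed. In the proofs, hidden constants may depend on those fixed parameters, but not on $\lambda$ or the sample.

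A *chord* is a vector $a-p$ with $a\in S$. For $X\subseteq S$, let $\mathcal L(X)$ be the span of the chords to the points of $X$. For a subspace $\mathcal W$, let $\angle(\mathcal T,\mathcal W)$ be the largest angle that a nonzero vector of $\mathcal T$ makes with $\mathcal W$. When $\mathcal W$ is an estimate of $\mathcal T$, this is its angular error.

We interpolate the harmonic numbers linearly by $H(t)=\int_0^t \mathrm dx/\lceil x\rceil$, so $H(j)=H_j$ and $H_0=0$. Every $x>0$ exceeds exactly $\lceil x\rceil$ nonnegative integers. Therefore,

$$\sum_{i=0}^{\lceil t\rceil-1}\bigl(H(t)-H_i\bigr)=\sum_{i=0}^{\lceil t\rceil-1}\int_i^t\frac{\mathrm dx}{\lceil x\rceil}=t.\tag{1.1}$$

### 1.2 Main results and comparison with previous work

Our first theorem gives a manifold whose tangent space stays away from every space spanned by few chords. For positive integers $m$ and $j$, define

$$\zeta=7000\,j^{5/2}H_m/\sqrt m .$$

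**Theorem 1.1** *For all $m,j\ge1$, there is a smoothly embedded $m$-sphere $\mathcal V$, in a Euclidean space whose dimension depends on $m$ and $j$, such that for any fixed $p\in\mathcal V$ the following hold with high probability.*

*(i) For every $s\le jm$ and every set $X$ of at most $s$ sample points,*
$$\angle(\mathcal T,\mathcal L(X))=\Omega\bigl(\varepsilon^{(1+\zeta)H(s/m)}\bigr).$$

*(ii) Suppose that $j\le m$, and fix $\kappa>m/(m-j+1)$. For every set $X$ of at most $j$ sample points, every nonzero vector of $\mathcal T$ makes an angle $\Omega(\varepsilon^{\kappa H_j})$ with $\mathcal L(X)$.*

Part (i) applies to every method whose output lies in the span of the chords that it uses, as the outputs of principal component analysis and of [5] do. The restriction to the span can be removed.

An *$s$-point estimator* has two parts. A selection rule, which may know both $S$ and $\mathcal M$, picks an $s$-tuple of sample points. A Borel map $\Phi$ then takes $p$ and this tuple to an $m$-dimensional subspace. The map $\Phi$ may depend on $d$ and $\lambda$, but not on $\mathcal M$. This model follows the idea of sample compression [12].

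**Theorem 1.2** *Let $s\le jm$ and $\eta>0$. Let $d>s+m+sm/\eta$ be large enough for $\mathbb R^d$ to contain $\mathcal V$. Place $p$ at the origin and apply a uniformly random orthogonal transformation to $\mathcal V$. For every $\Phi$, it holds with high probability that the angular error of $\Phi$ is at least $\varepsilon^{(1+\zeta)H(s/m)+\eta}$ on every $s$-tuple of sample points.*

The matching upper bound needs no randomness. A finite set $S\subset\mathcal M$ is *$\mu$-dense* if every point of $\mathcal M$ is within distance $\mu$ of $S$.

**Theorem 1.3** *Fix $\mathcal M$ and $j\ge1$. Let $S$ be $\mu$-dense, where $\mu$ is sufficiently small. Given $m$, $j$, $\mu$ and any $p\in S$, one can find in $O(j^2md|S|)$ arithmetic operations $m$ vectors, each a linear combination of $j$ chords, whose span has angular error $O(\mu^{H_j})$. The coefficients depend only on the selected chords. The constant in the error bound depends only on $\mathcal M$ and $j$.*

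Say that an estimator has *order $k$* if, for every $d$, every $m$-manifold in $\mathbb R^d$, every $p$ and every $\eta>0$, its angular error is at most $\varepsilon^{k-\eta}$ with high probability. Let $N(m,k)$ be the least $s$ for which some $s$-point estimator has order $k$.

**Corollary 1.4** *The supremum of the orders of $jm$-point estimators lies between $H_j$ and $(1+\zeta)H_j$. For every fixed real $k\ge1$, as $m\to\infty$,*
$$\bigl(H^{-1}(k)-o(1)\bigr)\,m\;\le\;N(m,k)\;\le\;\lceil H^{-1}(k)\rceil\, m .$$
*In particular, $N(m,H_j)/m\to j$.*

We have $H^{-1}(k)=e^{k-\gamma}+O(1)$, where $\gamma$ is Euler's constant. The first integer orders give the following bounds on $N(m,k)/m$.

| Order $k$ | Lower bound as $m\to\infty$ | Upper bound for every $m$ |
|---|---|---|
| 2 | $11/3$ | $4$ |
| 3 | $10.78$ | $11$ |
| 4 | $30.15$ | $31$ |

The starting point of this work is [5]. Since $H_4=25/12$, a selection of $4m$ points already has a higher order than the estimator there, and it has this order at all sample points simultaneously. The price is a wider search: our algorithm examines many more points than it keeps, and the last ones lie at distance about $\mu^{1/j}$ from $p$. Its error constant also involves higher derivatives of $\mathcal M$.

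Aamari and Levrard [1] attain order $k$ on $C^{k+1}$ manifolds by local polynomial fitting, and they prove that this order is minimax optimal. Their lower bound comes from limited smoothness and does not involve the number of points used. Ours holds on an algebraic manifold, on which every order is attainable with enough points.

The closest work on selection concerns numerical differentiation at scattered nodes. Davydov and Schaback [7] and Davydov [6] extract formulas that are exact on polynomials of a given degree and use at most as many nodes as the dimension of that polynomial space. For gradients of order $k$, this dimension is $\binom{m+k}{k}$. It is noted in [7] that sparser formulas are hard to find unless the nodes are designed for them. On a grid, for instance, $km$ nodes besides the center give order $k$. We give up polynomial exactness. Corollary 1.4 shows that random nodes then retain the linear dependence on $m$, while the factor $k$ must grow to about $e^{k-\gamma}$. We know of no earlier lower bound for freely selected points that captures this growth.

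Several ingredients have precedents. Differentiating an interpolating curve is classical; see Schaback [13]. Smooth curves through random points were studied by Arias-Castro, Donoho, Huo and Tovey [2]. Lemma 5.1 is a form of the duality between differentiation weights and test polynomials used in [7]. Lemma 4.2 is a regularized version of the variational argument for radial isotropic position due to Barthe [3] and Forster [8].

## 2 Problem formulation, algorithm and overview

### 2.1 Modeling

We construct $\mathcal V$ and reduce Theorem 1.1 to a question about polynomials. Put $n=jm$ and define

$$\varphi(y)=\bigl(y,\;y^{\otimes2},\;\dots,\;y^{\otimes(n+1)}\bigr),\qquad \mathcal V=\varphi(\mathbb S^m).$$

The first block shows that $\varphi$ is an embedding. Orthogonal maps of $\mathbb R^{m+1}$ induce ambient isometries that preserve $\mathcal V$. So the volume on $\mathcal V$ corresponds to a constant multiple of the spherical measure, and we may assume that $p=\varphi(o)$, where $o$ is the north pole. We identify sample points with their preimages on the sphere.

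Write $y=(x,y_{m+1})$ with $x\in\mathbb R^m$. The map $y\mapsto x$ is injective on the cap $y_{m+1}\ge1/2$. It sends the sample points in the cap, other than $o$, to a Poisson process $\Pi$ in $B$ whose intensity function is $O(\varepsilon^{-m})$. The multivariate Mecke equation [10] gives the expected number of tuples of distinct points in a set as the integral of the product of the intensities. Hence, for every measurable $E\subseteq B^s$,

$$\Pr(E\text{ contains an $s$-tuple of distinct points of }\Pi)=O\bigl(\varepsilon^{-ms}\operatorname{vol}E\bigr).\tag{2.1}$$

For a finite set $X\subset B\setminus\{0\}$, let $\mathcal I(X)$ be the space of polynomials on $\mathbb R^m$ of degree at most $|X|+1$ that vanish on $X\cup\{0\}$.

**Lemma 2.1** *Let $X\subseteq S\setminus\{p\}$ have at most $n$ points, and let $X'\subseteq\Pi$ correspond to those in the cap. Let $f\in\mathcal I(X')$ with $\|f\|_1\le1$, and let $v\in\mathbb R^m$ be a unit vector. The tangent vector $\mathrm D\varphi|_o(v,0)$ makes an angle $\Omega(|\langle\nabla f(0),v\rangle|)$ with $\mathcal L(X)$.*

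*Proof.* Multiply $f(x)$ by $(y_{m+1}-z_{m+1})/2$ for each $z\in X$ outside the cap. Each factor has norm at most one, and its value at $o$ is at least $1/4$. The product $F(y)$ has degree at most $n+1$, satisfies $\|F\|_1\le1$, and vanishes at $o$ and on $X$.

Every nonconstant monomial of degree at most $n+1$ is a coordinate of $\varphi$. So $F(y)=\langle b,\varphi(y)-p\rangle$ for some vector $b$ with $\|b\|\le1$, and $b$ is orthogonal to $\mathcal L(X)$. The distance from $\mathrm D\varphi|_o(v,0)$ to $\mathcal L(X)$ is thus at least
$$|\langle b,\mathrm D\varphi|_o(v,0)\rangle|=\bigl|\mathrm DF|_o(v,0)\bigr|\ge4^{-n}|\langle\nabla f(0),v\rangle|.$$
The lemma follows because $\|\mathrm D\varphi|_o(v,0)\|=O(1)$. ∎

For the lower bound, we must therefore find a polynomial with a large gradient at the origin that vanishes on any given small subset of $\Pi$.

### 2.2 Algorithm and overview

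The algorithm threads $m$ curves through the sample and differentiates them at $p$. Translate $p$ to the origin.

SELECT$(S,m,j,\mu)$

1. Choose $m$ *seeds* in turn among the sample points of norm at most $4\mu$. Each seed is the point farthest from the span of the earlier seeds.
2. For each seed $a_1$, do the following.
   - Put $a_0=0$, $u=a_1/\|a_1\|$ and $t(a)=\langle a,u\rangle$. Once $a_0,\dots,a_i$ are chosen, write $t_l=t(a_l)$, and let $c_i$ be the polynomial curve of degree at most $i$ with $c_i(t_l)=a_l$ for $0\le l\le i$.
   - For $i=2,\dots,j$, let $a_i$ minimize $\|a-c_{i-1}(t(a))\|$ among the sample points with $\mu^{1/i}\le t(a)\le4\mu^{1/i}$.
   - Output $c_j'(0)$.

The curve $c_{i-1}$ stays within $O(t^i)$ of $\mathcal M$. At $t\approx\mu^{1/i}$, a bounded change in the coefficient of $t^i$ moves it by about $\mu$, which is enough to meet a sample point. The error of the final derivative is $O(t_1\cdots t_j)=O(\mu^{H_j})$. Section 7 gives the details.

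Section 3 proves the lower bound for a single direction. We take a minimal set of $s$ points that is more accurate than $H_s$ allows. By minimality, among any $r$ of its points, one lies within about $\varepsilon^{H_s-H_{s-r}}$ of the span of the others. These exponents add up to $s$ by (1.1), which is just the threshold at which (2.1) excludes the configuration.

This argument fails for the whole tangent space. Once there are more than $m$ points, the other points span $\mathbb R^m$, and being near their span means nothing. Section 4 repairs this by giving each point $x$ a label $g$ of dimension $O(\sqrt n)$ and working with $g\otimes x$. If the labels are well spread, an approximate dependence among these tensors again confines points to low-dimensional flats. The labels are also short enough for a union bound over all of them. Section 5 then runs the minimality argument on blocks of $m$ points, and Section 6 deduces Theorems 1.1 and 1.2.

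## 3 Values of vanishing polynomials

This section gives the estimate behind Theorem 1.1(ii), and a crude consequence that will bound the coefficients in Section 5. For $z\in B$ and a finite set $X\subset B$, define

$$e_z(X)=\max\{\,|f(z)| : \deg f\le|X|,\ \|f\|_1\le1,\ f=0\text{ on }X\,\}.$$

We have $e_z(\emptyset)=1$. Multiplying polynomials shows that

$$e_z(X\cup Y)\ge e_z(X)\,e_z(Y)\quad\text{for disjoint }X,Y.\tag{3.1}$$

**Lemma 3.1** *If $J\subset B$ and $1\le|J|\le m$, then some $x\in J$ is within distance $O(e_z(J))$ of the affine hull of $\{z\}\cup(J\setminus\{x\})$.*

*Proof.* Let $r=|J|$. Let $\mathsf M$ be the $r\times m$ matrix with rows $(x-z)^t$ for $x\in J$, and let $\sigma$ be its $r$th largest singular value. A corresponding unit left singular vector has an entry of magnitude at least $r^{-1/2}$. So some row is within $\sqrt r\,\sigma$ of the span of the others.

If $\sigma>0$, the equation $\mathsf Mv=(\sigma,\dots,\sigma)^t$ has a solution with $\|v\|\le\sqrt r$. The polynomial $\sigma-\langle v,x-z\rangle$ has norm $O(1)$, vanishes on $J$, and equals $\sigma$ at $z$. Hence $\sigma=O(e_z(J))$. ∎

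**Lemma 3.2** *Each of the following holds with high probability.*

*(i) If $j\le m$ and $\kappa>m/(m-j+1)$ is fixed, then $e_0(X)\ge\varepsilon^{\kappa H_{|X|}}$ for all $X\subseteq\Pi$ with $|X|\le j$.*

*(ii) $e_z(X)\ge\varepsilon^{4H_{|X|}}$ for all $z\in\Pi$ and all $X\subseteq\Pi\setminus\{z\}$ with $|X|\le\lceil m/2\rceil$.*

*Proof.* Put $z=0$ in (i) and $\kappa=4$ in (ii). Suppose that the inequality fails for some $z$. Take an inclusion-minimal violating set $X$, of size $s\ge1$. By (3.1) and minimality, every $J\subseteq X$ of size $r\ge1$ satisfies
$$e_z(J)\le e_z(X)/e_z(X\setminus J)<\varepsilon^{\kappa(H_s-H_{s-r})}.$$

Apply Lemma 3.1 to $X$, call the resulting point $x_s$, remove it, and repeat. This orders $X$ so that each $x_r$ is within $O(\varepsilon^{\kappa(H_s-H_{s-r})})$ of the affine hull of $z,x_1,\dots,x_{r-1}$. That flat has codimension at least $m-s+1$.

Integrate over $x_s,x_{s-1},\dots,x_1$ in this order. By (1.1), for each $z$ the tuples with this property have volume $O(\varepsilon^{\kappa s(m-s+1)})$. In (i), the exponent exceeds $ms$. In (ii), it exceeds $2ms\ge m(s+1)$, and we also integrate over $z$. In both cases, (2.1) shows that no such tuple occurs with high probability. ∎

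For the rest of the paper, put $A=11jH_m$.

**Lemma 3.3** *With high probability, the following holds for every $X\subseteq\Pi$ with $|X|\le n$ and every $z\in X$. There is a polynomial $f$ of degree at most $|X|+1$ that vanishes on $X\setminus\{z\}$ and satisfies*
$$\|f\|_1\le1,\qquad f(0)=0,\qquad\nabla f(0)=0,\qquad|f(z)|\ge\varepsilon^A.$$

*Proof.* By (2.1), with high probability all points of $\Pi$ have norm at least $\varepsilon^{5/4}$. The polynomial $\|x\|^2/m$ then has value at least $\varepsilon^3$ at $z$, for small $\varepsilon$. Split $X\setminus\{z\}$ into at most $2j$ groups of size at most $\lceil m/2\rceil$. Multiply $\|x\|^2/m$ by the polynomials that Lemma 3.2(ii) provides for these groups. The product has magnitude at least $\varepsilon^{3+8jH_m}\ge\varepsilon^A$ at $z$. ∎

## 4 Labels and flats

The main result of this section is Lemma 4.3, which turns an approximate tensor identity into constraints on the positions of up to $m$ points. The statements are deterministic, and $\varepsilon$ is assumed to be small.

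### 4.1 Preliminaries

For a matrix $\mathsf M$ with $m$ rows and singular values $\sigma_a$, define
$$\det\nolimits_+\mathsf M=\det(\mathsf I+\mathsf M\mathsf M^t)^{1/2}=\prod_a(1+\sigma_a^2)^{1/2}.$$
We use three properties.

- **(D1)** Adding a matrix of norm $O(1)$ changes $\det_+$ by a factor $\Theta(1)$, because each singular value moves by $O(1)$. If $\mathsf M$ is square, then $\det_+\mathsf M\ge|\det\mathsf M|$.
- **(D2)** If $\|\mathsf W\|=O(1)$, then $\det_+(\mathsf M\mathsf W)=O(\det_+\mathsf M)$, because each singular value grows by a factor of at most $\|\mathsf W\|$.
- **(D3)** If $\mathsf M$ and $\mathsf P$ are square and $\|\mathsf P\|\le1$, then $\det_+(\mathsf M\mathsf P^t)\ge|\det\mathsf P|\det_+\mathsf M$. This follows from $\mathsf I+\mathsf P\mathsf M^t\mathsf M\mathsf P^t\succeq\mathsf P(\mathsf I+\mathsf M^t\mathsf M)\mathsf P^t$.

Let $\ell=\lceil8\sqrt n\rceil\le9\sqrt n$. Fix a set $\mathcal G\subset\mathbb R^\ell$ of *labels*, consisting of the zero vector and an $\varepsilon^A$-net of the unit sphere, with

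$$|\mathcal G|=O(\varepsilon^{-9A\sqrt n}).\tag{4.1}$$

Consider points $x_1,\dots,x_r\in B$, where $r\le n$, with labels $g_1,\dots,g_r$. The labels are *spread* if $\|\sum_a g_ag_a^t\|\le145\sqrt n$. Define
$$Z_a=\operatorname{span}\{g_b\otimes x_b: b>a\}.$$
Let $\mathsf T_a$ map $x\in\mathbb R^m$ to the orthogonal projection of $g_a\otimes x$ onto $Z_a$. Let $U_a\subseteq\mathbb R^m$ be spanned by the eigenvectors of $\mathsf T_a^t\mathsf T_a$ with eigenvalues above $1/2$.

The flat $U_a$ is determined by $g_a$ and the later points with their labels. It does not depend on $x_1,\dots,x_a$, or on the order of the later points.

**Lemma 4.1** *If the labels are spread, then $\sum_a\dim U_a\le290\,n^{3/2}$. If $g_a\ne0$, then*
$$\operatorname{dist}(x_a,U_a)\le\sqrt2\,\operatorname{dist}(g_a\otimes x_a,Z_a).$$

*Proof.* Let $\mathsf Z$ be the orthogonal projector onto $Z_0$, which has rank at most $n$. Since $Z_a\subseteq Z_0$,
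$$\sum_a\dim U_a\le2\sum_a\|\mathsf T_a\|_F^2\le2\operatorname{tr}\Bigl(\mathsf Z\cdot\Bigl(\sum_ag_ag_a^t\otimes\mathsf I_m\Bigr)\Bigr)\le2n\cdot145\sqrt n.$$
If $g_a$ is a unit vector, then $\operatorname{dist}(g_a\otimes x_a,Z_a)^2=x_a^t(\mathsf I-\mathsf T_a^t\mathsf T_a)x_a$. The matrix in this form is positive semidefinite, and its eigenvalues on $U_a^\perp$ are at least $1/2$. ∎

### 4.2 Analysis

We first show that any collection of vectors can be spread out by a contraction whose determinant is not too small.

**Lemma 4.2** *Let $u_x\in\mathbb R^m$, $x\in J$, be at most $n$ vectors of norm at most $\sqrt m\,\varepsilon^{-A}$. There are an $m\times m$ matrix $\mathsf P$ and an $\ell\times m$ matrix $\mathsf R$ with the following properties, where $J'=\{x\in J:\|\mathsf Pu_x\|\ge1\}$.*

*(i) $\|\mathsf P\|\le1$, $|\det\mathsf P|=\Omega(\varepsilon^{A\sqrt n})$, and $\|\mathsf R\|\le\sqrt{3m}$.*

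*(ii) $\|\mathsf R\mathsf Pu_x\|\ge\frac12\|\mathsf Pu_x\|$ for all $x\in J'$.*

*(iii) The unit vectors $\tilde g_x=\mathsf R\mathsf Pu_x/\|\mathsf R\mathsf Pu_x\|$ satisfy $\|\sum_{x\in J'}\tilde g_x\tilde g_x^t\|\le144\sqrt n$.*

*Proof.* On the compact set $\|\mathsf P\|\le1$, let $\mathsf P$ maximize
$$\Psi(\mathsf P)=|\det\mathsf P|^{2\sqrt n}\prod_{x\in J}\bigl(1+\|\mathsf Pu_x\|^2\bigr)^{-1}.$$
Then $|\det\mathsf P|^{2\sqrt n}\ge\Psi(\mathsf P)\ge\Psi(\mathsf I)=\Omega(\varepsilon^{2An})$, which gives the determinant bound.

For a unit vector $v$ and $0\le t\le1$, the matrix $(\mathsf I-tvv^t)\mathsf P$ is also a contraction. So the derivative of $\log\Psi$ along this path is nonpositive at $t=0$. That is,
$$\sum_{x\in J}\frac{\langle v,\mathsf Pu_x\rangle^2}{1+\|\mathsf Pu_x\|^2}\le\sqrt n.$$
Let $\mathsf U$ have the columns $\mathsf Pu_x/\|\mathsf Pu_x\|$ for $x\in J'$. For these $x$, the denominator above is at most $2\|\mathsf Pu_x\|^2$. Hence $\|\mathsf U\|^2\le2\sqrt n$. Also, $\|\mathsf U\|_F^2\le n$.

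Choose $\mathsf R=\ell^{-1/2}\Gamma$, where $\Gamma$ has independent standard normal entries. We bound three failure probabilities.

- The Chernoff bound gives $\Pr(\chi^2_\ell\le\ell/4)\le(e^{3/4}/4)^{\ell/2}\le e^{-\ell/4}$. So (ii) fails with probability at most $ne^{-2\sqrt n}<1/3$.
- The Chevet–Gordon inequality [9, Proposition 10.1] states that $\mathrm E\|\Gamma\mathsf U\|\le\sqrt\ell\,\|\mathsf U\|+\|\mathsf U\|_F$. So $\mathrm E\|\mathsf R\mathsf U\|\le2n^{1/4}$, and $\|\mathsf R\mathsf U\|>6n^{1/4}$ with probability at most $1/3$.
- Since $\mathrm E\|\mathsf R\|_F^2=m$, we have $\|\mathsf R\|>\sqrt{3m}$ with probability at most $1/3$.

Some $\mathsf R$ avoids all three failures. For this $\mathsf R$, (ii) shows that the norm in (iii) is at most $4\|\mathsf R\mathsf U\|^2\le144\sqrt n$. ∎

**Lemma 4.3** *Let $J\subset B$ have $r$ points, where $1\le r\le n$, and put $q=\min\{r,m\}$. Suppose that the vectors $w_x,u_x\in\mathbb R^m$ satisfy*
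$$\|w_x\|\,\|u_x\|\le\sqrt m\,\varepsilon^{-A}\quad(x\in J),\qquad\Bigl\|\sum_{x\in J}w_x\otimes u_x\otimes x\Bigr\|\le m.$$
*Let $\mathsf M=\sum_{x\in J}w_xu_x^t$. There are an ordering $x_1,\dots,x_r$ of $J$, spread labels $g_1,\dots,g_r$, and powers of two $\rho_1,\dots,\rho_q\in[\varepsilon^A,1]$ such that*
$$\operatorname{dist}(x_a,U_a)\le\rho_a\quad(a\le q),\qquad\prod_{a=1}^q\rho_a=O\bigl(\varepsilon^{-A\sqrt n}/\det\nolimits_+\mathsf M\bigr).$$

*Proof.* The statement involves only the products $w_x\otimes u_x$. So we can assume that every $w_x$ is a unit vector, taking $u_x=0$ when the product is zero. Apply Lemma 4.2. Put $v_x=\|\mathsf R\mathsf Pu_x\|\,w_x$ for $x\in J'$, and put $v_x=0$ and $\tilde g_x=0$ otherwise. Then $\|v_x\|\le2m\varepsilon^{-A}$.

Apply $\mathsf R\mathsf P$ to the middle factor of the tensor in the hypothesis. Each term with $x\notin J'$ then has norm $O(1)$, so

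$$\Bigl\|\sum_{x\in J}v_x\otimes\tilde g_x\otimes x\Bigr\|=O(1).\tag{4.2}$$

Let $\mathsf V$ have the columns $v_x$. The matrix $\sum_{x\in J'}w_x(\mathsf Pu_x)^t$ differs from $\mathsf M\mathsf P^t$ by $O(1)$. It also equals $\mathsf V\mathsf W$, where the row of $\mathsf W$ for $x\in J'$ is $(\mathsf Pu_x)^t/\|\mathsf R\mathsf Pu_x\|$ and the other rows are zero. These rows have norm at most two. By (D1)–(D3),

$$\det\nolimits_+\mathsf V=\Omega\bigl(\varepsilon^{A\sqrt n}\det\nolimits_+\mathsf M\bigr).\tag{4.3}$$

We order the points by Gram–Schmidt orthogonalization with pivoting. For $a=1,\dots,q$, let $x_a$ be an unused point that maximizes the distance from $v_{x_a}$ to the span of $v_{x_1},\dots,v_{x_{a-1}}$. Call this distance $\delta_a$. Order the remaining points arbitrarily, and put $\delta_a=0$ for $q<a\le m$.

Complete the Gram–Schmidt directions to an orthonormal basis $\xi_1,\dots,\xi_m$ of $\mathbb R^m$. The pivoting rule gives $|\langle\xi_a,v_x\rangle|\le\delta_a$ for all $a$ and $x$. Hadamard's inequality, applied to $\mathsf I+\mathsf V\mathsf V^t$ in this basis, yields

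$$\det\nolimits_+\mathsf V\le\prod_{a=1}^q(1+n\delta_a^2)^{1/2}.\tag{4.4}$$

Suppose that $\delta_a>0$. Then $\langle\xi_a,v_{x_b}\rangle$ is zero for $b<a$ and equals $\delta_a$ for $b=a$. Contracting the first factor of (4.2) with $\xi_a/\delta_a$ gives

$$\Bigl\|\tilde g_{x_a}\otimes x_a+\sum_{b>a}\alpha_b\,\tilde g_{x_b}\otimes x_b\Bigr\|=O(1/\delta_a),\qquad|\alpha_b|\le1.\tag{4.5}$$

Let $g_b$ be a label nearest to $\tilde g_{x_b}$. These labels are spread, by Lemma 4.2(iii), once $2n\varepsilon^A\le1$. Since the coefficients $\alpha_b$ are bounded, this rounding changes the left side of (4.5) by $O(\varepsilon^A)=O(1/\delta_a)$. Also, $\delta_a>0$ implies $g_a\neq 0$. Lemma 4.1 now gives $\operatorname{dist}(x_a,U_a)\le C/\delta_a$ for a constant $C$, which we take to be at least $2m$.

In any case, $\operatorname{dist}(x_a,U_a)\le\|x_a\|\le1$. Let $\rho_a$ be $\min\{1,C/\delta_a\}$ rounded up to a power of two, with $\rho_a=1$ if $\delta_a=0$. We have $\rho_a\ge\varepsilon^A$ because $\delta_a\le2m\varepsilon^{-A}$. The bound on the product follows from (4.3) and (4.4). ∎

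## 5 Gradients of vanishing polynomials

A selection may devote more points to some tangent directions than to others. We therefore measure all directions together by a determinant. For a finite set $X\subset B\setminus\{0\}$, define

$$\Delta(X)=\max\bigl\{\,|\det(\nabla f_1(0)\ \cdots\ \nabla f_m(0))| : f_a\in\mathcal I(X),\ \|f_a\|_1\le1\,\bigr\}.$$

Note that $\Delta(\emptyset)=1$. The next lemma says that a small value of $\Delta(X)$ yields an accurate differentiation formula on $X$.

**Lemma 5.1** *Let $X\subset B\setminus\{0\}$ have at most $n$ points. There are an $m\times m$ matrix $\mathsf G$ with $\det\mathsf G=\Omega(1/\Delta(X))$ and vectors $w_x\in\mathbb R^m$ such that*
$$\Bigl\|\mathsf G\nabla f(0)-\sum_{x\in X}f(x)\,w_x\Bigr\|\le\|f\|_1\tag{5.1}$$
*for every polynomial $f$ of degree at most $|X|+1$ with $f(0)=0$.*

*Proof.* Give these polynomials the Euclidean norm of their coefficients. It is at most $\|\cdot\|_1$, and the two norms agree up to a constant factor. Let $\mathsf D:\mathcal I(X)\to\mathbb R^m$ send $f$ to $\nabla f(0)$. This map is onto, because it sends $\langle v,x\rangle\prod_{z\in X}(1-\langle z,x\rangle/\|z\|^2)$ to $v$.

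Using the right singular vectors of $\mathsf D$ in the definition of $\Delta(X)$ shows that the product of its $m$ singular values is $O(\Delta(X))$. Put $\mathsf G=(\mathsf D\mathsf D^t)^{-1/2}$. Then $\det\mathsf G=\Omega(1/\Delta(X))$ and $\|\mathsf G\mathsf D\|=1$.

Let $f^\circ$ be the orthogonal projection of $f$ onto $\mathcal I(X)$. The linear map $f\mapsto\mathsf G\nabla(f-f^\circ)(0)$ is zero whenever $f$ vanishes on $X$. So it has the form $f\mapsto\sum_xf(x)w_x$. The left side of (5.1) is then $\|\mathsf G\mathsf Df^\circ\|\le\|f\|_1$. ∎

We can now prove the central estimate.

**Lemma 5.2** *With high probability, every $X\subseteq\Pi$ with $m\le|X|\le n$ satisfies*
$$\Delta(X)\ge\varepsilon^{(1+\zeta)\,m\,H(|X|/m)}.$$

*Proof.* Assume that the conclusion of Lemma 3.3 holds. Let $X$ be inclusion-minimal among the violating sets of size between $m$ and $n$. Put $s=|X|$ and $L=\lceil s/m\rceil\le2s/m$. Take $\mathsf G$ and $w_x$ from Lemma 5.1. Substituting the polynomials of Lemma 3.3 into (5.1) gives $\|w_x\|\le\varepsilon^{-A}$ for all $x\in X$.

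*Removing the points in blocks.* We proceed in stages $i=0,\dots,L-1$. At the start of stage $i$, a set $Y$ of $im<s$ points has been removed, and $J=X\setminus Y$ remains. By minimality, or because $Y$ is empty,
$$\Delta(Y)\ge\varepsilon^{(1+\zeta)mH_i}.$$
Let $f_1,\dots,f_m$ attain $\Delta(Y)$, and put $u_x=(f_1(x),\dots,f_m(x))^t$. Then $\|u_x\|\le\sqrt m$, and $u_x=0$ for $x\in Y$.

The product of $f_a$ with a coordinate function has degree at most $im+2\le s+1$, norm at most one, and zero gradient at the origin. Applying (5.1) to these $m^2$ products gives
$$\Bigl\|\sum_{x\in J}w_x\otimes u_x\otimes x\Bigr\|\le m.$$
Applying (5.1) to the $f_a$ themselves shows that $\mathsf M=\sum_{x\in J}w_xu_x^t$ differs by $O(1)$ from $\mathsf G\cdot(\nabla f_1(0)\ \cdots\ \nabla f_m(0))$. By (D1),
$$\det\nolimits_+\mathsf M=\Omega\bigl(\Delta(Y)/\Delta(X)\bigr)=\Omega\bigl(\varepsilon^{-(1+\zeta)m(H(s/m)-H_i)}\bigr).$$
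Apply Lemma 4.3 to $J$, and remove the first $\min\{|J|,m\}$ points in the order that it provides. This ends stage $i$.

List all points of $X$ in their order of removal as $y_1,\dots,y_s$. At the stage of its removal, $y_a$ received a radius $\rho_a$ and a flat $U_a$ with $\operatorname{dist}(y_a,U_a)\le\rho_a$. The flat is determined by the labels of that stage and by $y_{a+1},\dots,y_s$. Put $\nu_a=\dim U_a$. Combining the stages with (1.1) and Lemmas 4.1 and 4.3, we obtain

$$\prod_{a=1}^s\rho_a=O\bigl(\varepsilon^{(1+\zeta)s-LA\sqrt n}\bigr),\qquad\sum_{a=1}^s\nu_a\le290Ln^{3/2},\qquad\rho_a\ge\varepsilon^A.\tag{5.2}$$

The hidden constant does not depend on $X$.

*Counting the configurations.* A *record* specifies the numbers $\rho_a$ and $\nu_a$, subject to (5.2), and for each stage $i$ the labels at positions $im+1,\dots,s$. Each radius is a power of two in $[\varepsilon^A,1]$, and there are at most $Ln$ labels in all. By (4.1), the number of records is
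$$O\bigl(\varepsilon^{-9LAn^{3/2}}\log^s(1/\varepsilon)\bigr).$$

Fix a record. For an arbitrary tuple $(y_1,\dots,y_s)\in B^s$, its labels define each $U_a$ as a measurable function of $y_{a+1},\dots,y_s$. Let $E$ be the set of tuples with $\dim U_a=\nu_a$ and $\operatorname{dist}(y_a,U_a)\le\rho_a$ for all $a$. Integrate over $y_1,y_2,\dots,y_s$ in this order. Using (5.2) and $m\le n$, we get
$$\operatorname{vol}E=O\Bigl(\prod_{a=1}^s\rho_a^{\,m-\nu_a}\Bigr)=O\bigl(\varepsilon^{(1+\zeta)sm-291LAn^{3/2}}\bigr).$$

By (2.1), the probability that $\Pi$ contains a tuple in the set $E$ of some record is
$$O\bigl(\varepsilon^{\zeta sm-300LAn^{3/2}}\log^s(1/\varepsilon)\bigr).$$
The exponent is positive, because $300LAn^{3/2}\le6600\,j^{5/2}H_m\,s\sqrt m<\zeta sm$. Summing over the finitely many values of $s$ completes the proof. ∎

## 6 Proofs of Theorems 1.1 and 1.2

*Proof of Theorem 1.1.* We may discard $p$ from $X$. Let $X'$ be as in Lemma 2.1.

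Consider (i). If $|X'|\ge m$, then Lemma 5.2 and Hadamard's inequality give $f\in\mathcal I(X')$ with $\|f\|_1\le1$ and
$$\|\nabla f(0)\|\ge\Delta(X')^{1/m}\ge\varepsilon^{(1+\zeta)H(s/m)}.$$
If $|X'|<m$, some linear function $f$ with $\|f\|_1=1$ vanishes on $X'$, and its gradient has norm at least $m^{-1/2}$. In both cases, apply Lemma 2.1 with $v$ parallel to $\nabla f(0)$.

Consider (ii). Let $f_0$ attain $e_0(X')$, which is at least $\varepsilon^{\kappa H_j}$ by Lemma 3.2(i). For any unit vector $v$, apply Lemma 2.1 to $f(x)=\langle v,x\rangle f_0(x)/\sqrt m$. ∎

*Proof of Theorem 1.2.* Draw the sample on $\mathcal V$ first, and then apply an independent uniformly random orthogonal matrix $\mathsf Q$. Condition on a sample that has $O(\lambda)$ points and satisfies Theorem 1.1(i). Put $\beta=(1+\zeta)H(s/m)$.

Fix an $s$-tuple from this sample, and let $\mathcal L$ be the span of its chords. Some unit vector $v\in\mathcal T$ has a component $v^\perp$ orthogonal to $\mathcal L$ with $\|v^\perp\|=\Omega(\varepsilon^\beta)$. Condition also on the restriction of $\mathsf Q$ to $\mathcal L$. This fixes the output $\widehat{\mathcal T}$ of $\Phi$ on the rotated tuple. The vector $\mathsf Qv^\perp/\|v^\perp\|$ remains uniform on the unit sphere of $(\mathsf Q\mathcal L)^\perp$.

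Let $\mathcal N=(\mathsf Q\mathcal L+\widehat{\mathcal T})^\perp$. It is a subspace of $(\mathsf Q\mathcal L)^\perp$ of dimension at least $d-s-m$. The angular error is at least $\operatorname{dist}(\mathsf Qv,\widehat{\mathcal T})$, which is at least the length of the projection of $\mathsf Qv^\perp$ onto $\mathcal N$.

For small $t$, a uniform unit vector has a projection of length at most $t$ onto $\mathcal N$ with probability $O(t^{\dim\mathcal N})$. So the error is below $\varepsilon^{\beta+\eta}$ with probability $O(\varepsilon^{\eta(d-s-m)})$. There are $O(\varepsilon^{-sm})$ tuples, and $\eta(d-s-m)>sm$. The union bound completes the proof. ∎

## 7 Proofs of Theorem 1.3 and Corollary 1.4

*Proof of Theorem 1.3.* We analyze SELECT. By compactness, all constants below are uniform in $p$.

When fewer than $m$ seeds have been chosen, some unit vector $v\in\mathcal T$ is orthogonal to all of them. The manifold contains a point $\frac52\mu v+O(\mu^2)$. A sample point $a$ within $\mu$ of this point satisfies $\|a\|\le4\mu$ and $\langle a,v\rangle\ge\mu$. So every seed is at distance at least $\mu$ from the span of the earlier ones. It follows that the seeds have norms in $[\mu,4\mu]$, and their unit directions span a parallelepiped of volume at least $4^{-m}$.

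Fix a seed. Let $\pi$ be the nearest point projection onto $\mathcal M$, which is smooth with bounded derivatives on a closed tubular neighborhood. Suppose that $c_i$ has coefficients $O(1)$. Then $\pi\circ c_i$ is defined and has bounded derivatives on an interval $[0,\tau]$ of constant length. It agrees with $c_i$ at $t_0,\dots,t_i$, so $c_i$ is its Lagrange interpolant. The remainder formula gives

$$\|\pi(c_i(t))-c_i(t)\|=O\Bigl(\prod_{l=0}^i|t-t_l|\Bigr)\qquad(0\le t\le\tau).\tag{7.1}$$

We show by induction that every $c_i$ exists and has coefficients $O(1)$. This is true of $c_1(t)=tu$. Let $i\ge2$ and $t^*=2\mu^{1/i}$. By (7.1), the point $c_{i-1}(t^*)$ is within $O(\mu)$ of $\mathcal M$, and hence within $O(\mu)$ of a sample point $a$.

The polynomials $\langle c_{i-1}(t),u\rangle$ and $t$ agree at $i$ nodes, so they are equal. Therefore $|t(a)-t^*|=O(\mu)$. For small $\mu$, the point $a$ is thus a candidate for $a_i$, and $\|a-c_{i-1}(t(a))\|=O(\mu)$. The minimizer $a_i$ satisfies the same bound. Newton's formula reads
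$$c_i(t)=c_{i-1}(t)+\frac{a_i-c_{i-1}(t_i)}{\prod_{l<i}(t_i-t_l)}\prod_{l<i}(t-t_l).$$
For small $\mu$, we have $t_l\le t_i/2$ whenever $l<i$, so the denominator is at least $2^{-i}\mu$. This completes the induction.

Take $i=j$ in (7.1), divide by $t$, and let $t\to0$. The tangent vector $(\pi\circ c_j)'(0)\in\mathcal T$ differs from $c_j'(0)$ by
$$O(t_1\cdots t_j)=O(\mu^{H_j}).$$
Since $c_j(t_1)=t_1u$, both vectors equal $u+O(\mu)$. By the volume bound for the seeds, every unit vector in $\mathcal T$ is a combination of the $m$ tangent vectors with coefficients $O(1)$. The angular error is therefore $O(\mu^{H_j})$.

Lagrange's formula expresses $c_j'(0)$ as a combination of $a_1,\dots,a_j$ whose coefficients depend only on $t_1,\dots,t_j$. Step 1 takes $O(md|S|)$ operations with incremental orthogonalization. Each of the fewer than $jm$ searches in step 2 takes $O(jd|S|)$ operations. ∎

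*Proof of Corollary 1.4.* Run SELECT on the Poisson sample with $\mu=(\ln^2|S|/|S|)^{1/m}$. With high probability $|S|=\Theta(\lambda)$, so $\mu=\varepsilon^{1-o(1)}$ and $\mu\ge\mu_0$ for a deterministic $\mu_0=\Theta((\ln^2\lambda/\lambda)^{1/m})$.

Cover $\mathcal M$ by $O(\mu_0^{-m})$ balls of radius $\mu_0/2$ centered on $\mathcal M$. Each is empty with probability $e^{-\Omega(\ln^2\lambda)}$. So $S$ is $\mu$-dense with high probability, and Theorem 1.3 applies at all sample points. This gives a $jm$-point estimator of order $H_j$.

Conversely, suppose that an $s$-point estimator with $s\le jm$ has order $k>(1+\zeta)H(s/m)$. Choose $\eta$ less than half of the difference, and choose $d$ as in Theorem 1.2. On each rotated copy of $\mathcal V$, with high probability some tuple gives error at most $\varepsilon^{k-\eta}$. By dominated convergence, the same is true of a randomly rotated copy. This contradicts Theorem 1.2. Taking $s=jm$ proves the first claim.

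For fixed $k$, take $j=\lceil H^{-1}(k)\rceil$. Then $N(m,k)\le jm$, and hence $k\le(1+\zeta)H(N(m,k)/m)$. Since $\zeta\to0$ as $m\to\infty$, the second claim follows. ∎

## 8 Conclusion

The quadratic number of points in second-order tangent estimation can be reduced to a linear number by selecting the points. For large $m$ and unrestricted ambient dimension, the best order available from $jm$ points tends to $H_j$. In this limit, sharing points among directions gives no advantage over using $m$ separate curves.

Some questions remain. We have not optimized $\zeta$, and Theorem 1.1(i) is close to the upper bound only for very large $m$. For estimators that build each basis vector from $j\le m$ chords, Theorem 1.1(ii) gives the much better factor $m/(m-j+1)$. We do not know the best order for fixed $m$, or whether the rounding in Corollary 1.4 is necessary.

Our lower bound needs a large ambient dimension, and the situation in low codimension may differ. Our upper bound assumes noiseless samples, and the effect of noise on the best selection is open.
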